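# Same-sample selection among arbitrary estimators of a bounded positive density, with a data-driven $p$ for leave-$p$-out

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross-validation is known to reach the smallest realized loss, to first order, when the candidate estimators are linear and not too numerous. We prove an oracle inequality of this kind for arbitrary candidates, all computed from the full sample, with no linearity or stability assumption. The framework is $L^2$ estimation of a density $s$ that is bounded away from zero and bounded above by a known constant.

An explicit randomized rule selects one of $J$ candidates with risk at most
$$(1+\varepsilon)\,\mathbb E\min_j\|\hat s_j-s\|^2+C\varepsilon^{-3}\log n\,\log(nJ)\sqrt{R/n}$$
for every $\varepsilon\in(0,1]$. Here $R\ge1/n$ bounds the risk of a pilot estimator computed from half of the data, and need not be known. This gives a data-driven $p$ for leave-$p$-out that competes, up to such a remainder, with the best $p$ in hindsight, for any finite collection of linear models. When the quality of the pilot is measured by its likelihood ratio to $s$, and $s$ is allowed to take small values, the remainder is optimal up to logarithmic factors.

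**AMS subject classifications:** Primary 62G09; secondary 62G07.

**Keywords and phrases:** Cross-validation, leave-$p$-out, estimator selection, loss estimation, oracle inequality, exponential weights, sample amplification.

## 1. Introduction

### 1.1. Estimator selection

Let $\hat s_1,\dots,\hat s_J$ be estimators of a density $s$, computed from the same $n$ observations, and set $\ell(u)=\|u-s\|^2$. A data-driven index $\hat\jmath$ is called *efficient* when $\ell(\hat s_{\hat\jmath})$ is asymptotically equivalent, in probability or in expectation, to the oracle loss
$$\ell^*=\min_j\ell(\hat s_j).$$
This benchmark concerns the fits actually obtained, and it is more demanding than the smallest risk $\min_j\mathbb E\ell(\hat s_j)$. For instance, suppose that $(\hat s_1,\hat s_2)$ equals $(f,g)$ or $(g,f)$, each with probability $1/2$. The two risks are equal, so knowing them does not help to reach $\ell^*$.

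Efficiency is classical for linear estimators: see Stone (1984) for kernels, Li (1987) for regression, and Celisse (2014) and Arlot and Lerasle (2016) for projection estimators of a density. Arbitrary estimators built from the same sample are treated by Baraud (2011) and Baraud et al. (2014). Their inequalities have a leading constant larger than one and charge each estimator with the complexity of a model that approximates it.

### 1.2. Cross-validation

Cross-validation (CV) applies to any estimator, but its general guarantees concern fits trained on part of the data (van der Vaart et al., 2006). Lecué and Mitchell (2012) transfer them to the full-sample fit under a stability condition. Even in linear regression, CV tracks the average error more closely than the error of the fit at hand (Bates et al., 2024). Chaudhuri and Chatterjee (2022) select the full-sample fit closest to an intermediate estimator, whose loss then enters their bound at first order.

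These difficulties arise when one tries to tune CV itself. For projection estimators and polynomial collections of models, Celisse (2014) proves under regularity conditions that leave-$p$-out (Lpo) is efficient when $p=o(n)$. He argues that richer collections call for a larger $p$, and the discussion of his 2012 preprint leaves a data-driven choice of $p$ open. Choosing $p$ means selecting among the $n-1$ estimators $\hat s_{\hat m(p)}$ returned by Lpo. These are discontinuous functions of the data, to which the linear theory does not apply.

### 1.3. Main contributions

Section 2 introduces a resampling algorithm that returns a function $u$, called the *referee*. Suppose that $s$ is bounded and that a sufficiently accurate pilot density is available. We show that the error $s-u$ is then nearly orthogonal to every direction $\hat s_j-u$, however the candidates depend on the data (Theorem 2.1). The observable quantities $\|\hat s_j-u\|^2$ therefore estimate the realized losses, up to a common additive term.

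Section 3 draws the consequences for densities bounded above and away from zero.

- Selecting the candidate closest to $u$ gives an oracle inequality with respect to $\ell^*$, with leading constant arbitrarily close to one (Theorem 3.1).
- The rule is efficient in expectation for any polynomial collection of estimators whose expected oracle loss is much larger than $(\log n)^4/n$ and grows by at most a constant factor when the sample size is divided by four (Corollary 3.1).
- It gives a data-driven $p$ for any finite collection of models (Theorem 3.2). This choice is efficient for the collection of all histograms on a suitable grid when $s$ is nonconstant and continuously differentiable (Corollary 3.2).

Theorem 3.3 is a lower bound, over densities that may take small values, which matches our remainder up to logarithms. It also shows that positivity of $s$ cannot simply be dropped.

Several ingredients are borrowed. Hiding synthetic observations among real ones is the *sample amplification* of Axelrod et al. (2020, 2024). Feldman et al. (2026) apply it to data-dependent probability estimation, a problem close to that of Section 2. We have not compared our bounds with theirs, and we claim no priority for using amplification to estimate data-dependent quantities. Our weights are those of mirror averaging (Juditsky et al., 2008), with new functions added along the way as in Herbster and Warmuth (1998). Testing on each observation just before using it goes back to Blum et al. (1999). Correcting a predictor along test directions is the principle of multicalibration (Hébert-Johnson et al., 2018).

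Our argument combines these ideas so that the sequence of referees is almost stationary. Its loss then cannot decrease much, which forces near-orthogonality at the last step, where no test observation is left.

## 2. Cross-validation and loss estimation

### 2.1. Statistical framework

#### 2.1.1. Notation

Let $X=(X_1,\dots,X_n)$, $n\ge3$, be i.i.d. with density $s$ on $[0,1]$. Norms and inner products are those of $L^2([0,1])$. The contrast $\gamma(u;x)=\|u\|^2-2u(x)$ satisfies $\mathbb E\gamma(u;X_1)=\ell(u)-\|s\|^2$. The following assumption is made throughout.

*Bounded density:* for a known constant $B\ge1$,
$$s\le B.\tag{Bd}$$

Let $\mathcal F$ be the set of measurable functions with values in $[0,B]$, and set $[f]=\min\{\max(f,0),B\}$. Then $\ell([f])\le\ell(f)$, and $\ell\le B^2$ on $\mathcal F$.

An *estimator* is any map $x\mapsto\hat s(x)$ from $[0,1]^n$ to square-integrable functions such that $\hat s(x)(t)$ is jointly measurable. We are given $J$ estimators and write
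$$\hat s_j=\hat s_j(X),\qquad \ell^*=\min_j\ell(\hat s_j),\qquad R^*=\mathbb E\ell^*.$$
In this section, $C$ denotes a constant that depends only on $B$ and may change from line to line.

#### 2.1.2. Pilot density

The algorithm uses a probability density $q\in\mathcal F$, called the *pilot*. It is deterministic in this section. Its quality is measured by
$$\kappa=\kappa(s,q)=\max\left\{\Big(n\int\frac{(q-s)^2}{s}\Big)^{1/2},\ \Big\|\frac qs\Big\|_\infty\right\}\ge1,$$
with $0/0=0$. We assume $\kappa<\infty$ and set
$$\Delta=\frac{\kappa\,\log n\,\log(nJ)}{n}.\tag{1}$$
The algorithm does not use $\kappa$.

### 2.2. Put-back cross-validation

Some observations are left out and replaced by draws from $q$. They are then put back one at a time, and each serves as a test point when it returns. Set
$$h_0=\lfloor n/4\rfloor,\qquad\theta=n^{-40/n},\qquad\beta=1/(16B^2).$$

**Leaving out.** Independently of each other and of $X$, draw:

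- an integer $H\in\{0,\dots,2h_0\}$ with $\mathbb P(H=h)\propto\theta^{|h-h_0|}$;
- a uniform permutation $(i_1,\dots,i_n)$ of $\{1,\dots,n\}$;
- i.i.d. variables $Y_1,\dots,Y_n$ with density $q$.

Let $X^{(r)}$ be obtained from $X$ by replacing $X_{i_1},\dots,X_{i_r}$ with $Y_1,\dots,Y_r$. In particular, $X^{(0)}=X$.

**Putting back.** We construct finitely supported probability measures $\pi_H,\dots,\pi_0$ on $\mathcal F$, starting from the point mass $\pi_H$ at $q$. Given $\pi_r$, set
$$u_r=\int f\,\pi_r(df),\qquad g_{r,j}=\frac{\hat s_j(X^{(r)})-u_r}{\|\hat s_j(X^{(r)})-u_r\|},$$
with $g_{r,j}=0$ if the denominator vanishes. If $r\ge1$, let $\nu_r$ be the uniform distribution on the list
$$\big[u_r+(Bk/n)\,g_{r,j}\big],\qquad 1\le j\le J,\quad k\in\{-n,\dots,n\},$$
and define
$$\tilde\pi_r=\Big(1-\frac1n\Big)\pi_r+\frac1n\nu_r,\qquad \pi_{r-1}(df)\propto e^{-\beta\gamma(f;X_{i_r})}\,\tilde\pi_r(df).\tag{2}$$

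**Selecting.** The referee is $u=u_0$, and
$$\operatorname{crit}(j)=\|\hat s_j-u\|^2,\qquad\hat\jmath=\operatorname{Argmin}_j\operatorname{crit}(j).$$
Here and below, ties are broken in a fixed order.

The estimators are recomputed at most $n/2$ times, and always on samples of size $n$.

### 2.3. Two properties of the algorithm

For $r\le H$, the defect of orthogonality at step $r$ is
$$Z_r=\max_j|\langle g_{r,j},s-u_r\rangle|\le B,$$
and we write $Z=Z_0$. The first property is that a large defect makes the following referees better.

**Proposition 2.1 (Improvement).** *Let $1\le w\le n$ be an integer, and let $\mathcal G_w$ be generated by $H$, the permutation, $Y_1,\dots,Y_n$ and $(X_{i_r})_{r>w}$. On $\{H\ge w\}$,*
$$\frac1w\sum_{r=1}^w\mathbb E\big[\ell(u_r)\mid\mathcal G_w\big]\le\ell(u_w)-Z_w^2+\frac{C\log(nJ)}w.\tag{3}$$

On $\{H\ge r\}$, set
$$\omega_r=\big(H-r;\ i_{r+1},\dots,i_H;\ Y_{r+1},\dots,Y_H;\ X^{(r)}\big).$$
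For $r<t\le H$, both $X^{(t)}$ and $X_{i_t}$ can be read from $\omega_r$. Moreover, the updating rule (2) is the same at every step. Hence $(\ell(u_r),Z_r)$ is a function of $\omega_r$, and *this function does not depend on $r$*. The second property is that the law of $\omega_r$ hardly depends on $r$ either.

**Proposition 2.2 (Near stationarity).** *Let $w\ge1$ be an integer such that $\delta:=200\,w\kappa\log n/n\le1/8$. For every $0\le r\le w$ and every measurable $F$ with values in $[0,b]$,*
$$\Big|\mathbb E\big[F(\omega_r)\mathbf 1_{H\ge w}\big]-\mathbb EF(\omega_0)\Big|\le\delta\,\mathbb EF(\omega_0)+\frac{5b}{n^2}.\tag{4}$$

Both proofs are given in Appendix A.

### 2.4. Estimation of the realized losses

**Theorem 2.1 (Loss estimation).** *Assume* (Bd) *and $\kappa<\infty$, and let $\Delta$ be given by (1). For arbitrary estimators $\hat s_1,\dots,\hat s_J$, and simultaneously for all $j$,*
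$$\big|\ell(\hat s_j)-\ell(u)-\operatorname{crit}(j)\big|\le2Z\sqrt{\operatorname{crit}(j)}.\tag{5}$$
*Furthermore,*
$$\mathbb EZ^2\le C\big(\sqrt{R^*\Delta}+\Delta\big),\tag{6}$$
*and, for every $a>0$,*
$$\mathbb E\left[\frac{Z^2}{Z^2+\ell^*+a}\right]\le C\sqrt{\frac{\Delta\log n}{a}}.\tag{7}$$

Any function $u$ satisfies (5) with $\|u-s\|$ in place of $Z$. That bound is too crude for efficiency, even when $u$ is as good as the oracle. Inequality (6) shows that $\mathbb EZ^2$ is negligible with respect to $R^*$ as soon as $\Delta$ is.

*Proof of Theorem 2.1.* Set $d_j=\|\hat s_j-u\|$. Expanding the square gives
$$\ell(\hat s_j)=\ell(u)+d_j^2-2d_j\langle g_{0,j},s-u\rangle,\tag{8}$$
which proves (5). Since $d_j^2-2d_jZ\ge-Z^2$, it also gives
$$\ell(u)\le\ell^*+Z^2.\tag{9}$$

We claim that, for all $t\in(0,1/8]$ and $a\ge1/n$,
$$\mathbb EZ^2\le C\Big(tR^*+\frac\Delta t\Big),\qquad\mathbb E\frac{Z^2}{\ell(u)+a}\le C\Big(t\log n+\frac{\Delta}{ta}\Big).\tag{10}$$
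Let $w=\lfloor tn/(200\kappa\log n)\rfloor$. If $w=0$, then $\Delta/t\ge1/200$ and (10) follows from $Z\le B$. Assume now that $w\ge1$. Then Proposition 2.2 applies with $1/n\le\delta\le t$. The last term of (3), denoted by $\lambda$, is at most $C\Delta/t$.

Integrate (3) over $\{H\ge w\}$ and apply (4) to each term. This gives
$$(1-\delta)\mathbb E\ell(u)\le(1+\delta)\mathbb E\ell(u)-(1-\delta)\mathbb EZ^2+\lambda+15B^2/n^2.$$
By (9) and $\Delta\ge1/n$,
$$\tfrac78\,\mathbb EZ^2\le2t\,(R^*+\mathbb EZ^2)+C\Delta/t.$$
Since $2t\le1/4$, the first part of (10) follows.

For the second part, set $\psi(z)=\log(1+z/a)$. This function is concave, and at most $C\log n$ on $[0,B^2]$. Bound it by its tangent at the $\mathcal G_w$-measurable point $\ell(u_w)$ and use (3). On $\{H\ge w\}$, we get
$$\frac1w\sum_{r=1}^w\mathbb E\big[\psi(\ell(u_r))\mid\mathcal G_w\big]\le\psi(\ell(u_w))-\frac{Z_w^2}{\ell(u_w)+a}+\frac\lambda a.$$
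The ratio involving $Z_w^2$ is at most $1$ by the Cauchy–Schwarz inequality. Integrating and applying (4) again,
$$(1-\delta)\,\mathbb E\frac{Z^2}{\ell(u)+a}\le2\delta\,\mathbb E\psi(\ell(u))+\frac\lambda a+\frac{C\log n}{n^2}.$$
This proves (10).

Inequality (6) is trivial if $R^*=\infty$. Otherwise it follows by taking $t=\frac18\min\{1,\sqrt{\Delta/R^*}\}$. Inequality (7) is trivial if $a<\Delta$. Otherwise it follows from (9) and (10) with $t=\frac18\sqrt{\Delta/(a\log n)}$. ∎

## 3. Optimal cross-validation for estimator selection

### 3.1. Main oracle inequality

A better pilot gives a smaller remainder, so it is natural to estimate it. For this purpose we use one more assumption.

*Positive density:* for some $\rho>0$, which need not be known,
$$s\ge\rho.\tag{Low}$$

Two settings are considered.

**(F) Fixed pilot.** The pilot is deterministic, $\kappa<\infty$, and $\Delta$ is given by (1).

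**(E) Estimated pilot.** Assumption (Low) holds, $n\ge6$, and the density $q\in\mathcal F$ is computed from the first $\lfloor n/2\rfloor$ observations. The algorithm is run on the other $\lceil n/2\rceil$ observations, the first ones being kept fixed as arguments of the estimators. In this setting,
$$\Delta=\log n\,\log(nJ)\sqrt{\frac{\mathbb E\ell(q)+1/n}{n}},\tag{11}$$
and constants may also depend on $\rho$.

In both settings, the candidates $\hat s_j$ use all $n$ observations. Any preliminary estimator provides a pilot, since projecting it onto the closed convex set of densities bounded by $B$ cannot increase its loss.

**Theorem 3.1 (Oracle inequality).** *Assume* (Bd) *and consider either setting* (F) *or setting* (E)*. For arbitrary estimators $\hat s_1,\dots,\hat s_J$,*
$$\mathbb E\ell(\hat s_{\hat\jmath})\le R^*+C\big((R^*)^{3/4}\Delta^{1/4}+\Delta\big).\tag{12}$$
*For all $\varepsilon\in(0,1]$ and $a>0$,*
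$$\mathbb E\ell(\hat s_{\hat\jmath})\le(1+\varepsilon)\,\mathbb E\Big[\min_j\ell(\hat s_j)\Big]+C\varepsilon^{-3}\Delta,\tag{13}$$
$$\mathbb P\Big(\ell(\hat s_{\hat\jmath})>(1+\varepsilon)\min_j\ell(\hat s_j)+a\Big)\le\frac C{\varepsilon^2}\sqrt{\frac{\Delta\log n}a}.\tag{14}$$

The minimum in (13) is inside the expectation, and the output is one of the given fits. By (14), $\ell(\hat s_{\hat\jmath})/\ell^*\to1$ in probability whenever $\ell^*/(\Delta\log n)\to\infty$ in probability.

Under (Low), even the uniform pilot gives $\Delta\le Cn^{-1/2}\log n\log(nJ)$. Above this level, efficiency in expectation requires no smoothness of $s$ and no regularity of the estimators.

*Proof of Theorem 3.1.* Let $j^*$ achieve $\ell^*$. Since $d_{\hat\jmath}\le d_{j^*}$, identity (8) gives $\ell(\hat s_{\hat\jmath})\le\ell^*+4Zd_{j^*}$. Besides,
$$d_{j^*}=\langle g_{0,j^*},\hat s_{j^*}-s\rangle+\langle g_{0,j^*},s-u\rangle\le\sqrt{\ell^*}+Z.$$
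Therefore
$$\ell(\hat s_{\hat\jmath})\le\ell^*+4Z\sqrt{\ell^*}+4Z^2.\tag{15}$$

Consider setting (F). Inequality (12) follows from (15), (6) and the Cauchy–Schwarz inequality. Young's inequality then gives (13). By (15), the event in (14) implies $Z^2>(\varepsilon/8)^2(\ell^*+a)$. On this event the ratio in (7) is at least $\varepsilon^2/65$, so Markov's inequality gives (14).

In setting (E), apply these results conditionally on the first $\lfloor n/2\rfloor$ observations. By (Low), $\kappa\le\sqrt{n\ell(q)/\rho}+B/\rho$. The conditional value of (1) thus has expectation at most a constant times (11). Integrating, with Hölder's inequality for (12) and Jensen's inequality for (14), concludes the proof. ∎

The pilot can be built from the candidates themselves. Suppose that for each sample size $k$ we are given $J_k$ estimators, with finite expected oracle loss $R_k^*$.

*Polynomial collection:*
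$$\log J_n=O(\log n).\tag{Pol}$$

*Behavior of the oracle:*
$$nR_n^*(\log n)^{-4}\to\infty\qquad\text{and}\qquad R^*_{\lfloor n/4\rfloor}=O(R_n^*).\tag{Or}$$

**Corollary 3.1 (Efficiency).** *Assume* (Bd)*,* (Low)*,* (Pol) *and* (Or)*. With the pilot described in the proof,*
$$\frac{\mathbb E\ell(\hat s_{\hat\jmath})}{\mathbb E\min_j\ell(\hat s_j)}\longrightarrow1.$$

The first part of (Or) is the analogue of Assumption (OrSp) in Celisse (2014). Corollary 3.1 requires $s$ to be bounded above and below, but it makes no assumption on the form of the estimators.

*Proof of Corollary 3.1.* Set $k=\lfloor n/4\rfloor$. Compute the $J_k$ estimators from the first $k$ observations. Combine them by Lemma A.2, using uniform weights and the next $k$ observations. The resulting pilot satisfies
$$\mathbb E\ell(q)\le R_k^*+C(\log J_k)/n=O(R_n^*).$$
By (11), $\Delta/R_n^*=O\big((\log n)^2/\sqrt{nR_n^*}\big)\to0$, and (12) applies. ∎

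### 3.2. A data-driven choice of $p$

Let $\{S_m\}_{m\in\mathcal M_n}$ be a finite collection of linear subspaces of $L^2([0,1])$. The model $S_m$ has finite dimension $D_m\ge1$ and an orthonormal basis $(\varphi_\lambda)_{\lambda\in\Lambda(m)}$. Let $s_m$ be the projection of $s$ onto $S_m$, and let
$$\hat s_m=\frac1n\sum_{\lambda\in\Lambda(m)}\sum_{i=1}^n\varphi_\lambda(X_i)\,\varphi_\lambda$$
be the projection estimator. By Celisse (2014, Proposition 2.1), the Lpo criterion is
$$\hat R_p(m)=\frac1{n(n-p)}\sum_{\lambda\in\Lambda(m)}\Big[\sum_i\varphi_\lambda^2(X_i)-\frac{n-p+1}{n-1}\sum_{i\ne k}\varphi_\lambda(X_i)\varphi_\lambda(X_k)\Big].\tag{16}$$
Let $\hat m(p)$ be its minimizer. Fix weights $x_m\ge0$ with $\sum_me^{-x_m}\le1$, and define the index of resolvability
$$\mathcal I_n(s)=\min_{m\in\mathcal M_n}\Big\{\|s-s_m\|^2+\frac{D_m\log n+x_m}n\Big\}.$$

**Theorem 3.2 (Data-driven Lpo).** *Assume* (Bd)*,* (Low) *and $n\ge6$. Let $\hat p$ be selected by put-back cross-validation among the estimators $\hat s_{\hat m(p)}$, $1\le p\le n-1$, with the pilot described in the proof. Then (12)–(14) hold with $\Delta=(\log n)^2\sqrt{\mathcal I_n(s)/n}$. In particular, for every $\varepsilon\in(0,1]$,*
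$$\mathbb E\big\|s-\hat s_{\hat m(\hat p)}\big\|^2\le(1+\varepsilon)\,\mathbb E\Big[\min_{1\le p\le n-1}\big\|s-\hat s_{\hat m(p)}\big\|^2\Big]+\frac{C(\log n)^2}{\varepsilon^3}\sqrt{\frac{\mathcal I_n(s)}n},$$
*where $C$ depends only on $B$ and $\rho$.*

The number of models, their dimensions and their bases are unrestricted. The complexity of the collection enters only through the remainder, which is $o(\mathcal I_n(s))$ once $n\mathcal I_n(s)/(\log n)^4\to\infty$.

*Proof of Theorem 3.2.* We have $\|s_m\|\le\sqrt B$. The ball of radius $\sqrt B$ in $S_m$ has an $n^{-1/2}$-net with at most $(3\sqrt{Bn})^{D_m}$ points. One of these points has loss at most $\|s-s_m\|^2+1/n$.

For each $m$, spread the weight $e^{-x_m}$ uniformly over this net. Apply Lemma A.2 to the union of the nets, with the first $\lfloor n/2\rfloor$ observations. The resulting pilot satisfies $\mathbb E\ell(q)+1/n\le C\mathcal I_n(s)$. It remains to apply Theorem 3.1 with $J=n-1$. ∎

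We now check that the remainder is negligible for a standard exponential collection.

**Corollary 3.2 (Irregular histograms).** *Let $s$ be nonconstant and continuously differentiable, and assume* (Bd) *and* (Low)*. Let $\mathcal M_n$ index the histograms on all partitions of $[0,1]$ into intervals with endpoints in $\{0,1/N,\dots,1\}$, where $n^{1/3}\le N\le n/(\log n)^2$. Take $x_m=2D_m\log n$. Then*
$$\frac{\|s-\hat s_{\hat m(\hat p)}\|^2}{\min_p\|s-\hat s_{\hat m(p)}\|^2}\xrightarrow{\ \mathbb P\ }1,\qquad\frac{\mathbb E\|s-\hat s_{\hat m(\hat p)}\|^2}{\mathbb E\min_p\|s-\hat s_{\hat m(p)}\|^2}=1+O\big(n^{-1/24}\log n\big).$$

*Proof of Corollary 3.2.* There are at most $n^{D-1}$ partitions with $D$ bins, so the weights are admissible. For $D=\lfloor(n/\log n)^{1/3}\rfloor\le N$, one of them has $D$ bins of length at most $2/D$. Hence
$$\mathcal I_n(s)=O\big((\log n/n)^{2/3}\big),\qquad\Delta=O\big(n^{-5/6}(\log n)^{7/3}\big).$$
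By Lemma A.3, $\ell^*\ge cn^{-2/3}$ with probability tending to one. The two claims follow from (14) and (12). ∎

### 3.3. Optimality of the remainder

Take $B=2$ and the uniform pilot, and set
$$\mathcal S_K=\{\text{densities } s:\ s\le2,\ \kappa(s,1)\le K\}.$$
For two estimators, the remainder in (13) is at most $C\varepsilon^{-3}K(\log n)^2/n$ on $\mathcal S_K$.

**Theorem 3.3 (Lower bound).** *Let $A\ge1$ and $2\le K\le n$. There exist two estimators $\hat s_1,\hat s_2$ such that every possibly randomized estimator $\tilde s$ satisfies*
$$\sup_{s\in\mathcal S_K}\Big\{\mathbb E\ell(\tilde s)-A\,\mathbb E\min_{j=1,2}\ell(\hat s_j)\Big\}\ge\frac{K}{10^4A^2\,n}.$$

Thus neither a larger leading constant nor the freedom to leave the list of candidates can improve the remainder by more than a factor of order $(\log n)^2$. Taking $K=n$ shows that no remainder tending to zero is possible under (Bd) alone. The construction is inspired by the random increasing sets of Talagrand (1996).

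*Proof of Theorem 3.3.* Set
$$\eta=\frac1{16A},\qquad\alpha=\frac{\eta K}n\le\frac1{16},\qquad M=\lceil\eta(1-\alpha)^{-n}\rceil.$$
By successive subdivisions of $[0,1]$, construct sets $U_1,\dots,U_M$ of measure $\alpha$ that are independent under Lebesgue measure. Let $s_0=1$. For $1\le k\le M$, let $s_k$ be the density equal to $1/K$ on $U_k$ and to $(1-\alpha/K)/(1-\alpha)$ elsewhere. Then $1/K\le s_k\le2$ and
$$n\int\frac{(1-s_k)^2}{s_k}\le n\Big(\alpha K+\frac{\alpha^2}{1-\alpha}\Big)\le2\eta K^2.$$
So $s_0,\dots,s_M$ belong to $\mathcal S_K$. For $k\ge1$, the number $D=\|s_k-1\|^2$ does not depend on $k$, and $D\ge\alpha/4$. Write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation under $s_k$.

Let $E_k$ be the event that $U_k$ contains no observation. Let $F_k$ be the event that $E_k$ occurs and no other $E_l$ does. The events $F_k$ are disjoint. Define $\hat s_1=1$, and let $\hat s_2=s_k$ on $F_k$ and $\hat s_2=1$ outside $\bigcup_kF_k$.

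Let $k\ge1$. Independence of the sets gives $\mathbb P_k(E_l)=(1-\alpha)^n$ for $l\ne k$. Moreover, $\mathbb P_k(E_k^c)\le n\alpha/K=\eta$. Hence
$$\mathbb P_k(F_k)\ge1-\eta-(M-1)(1-\alpha)^n\ge1-2\eta.$$
The expected oracle loss is therefore $0$ under $s_0$, and at most $2\eta D$ under $s_k$.

On $F_k$, we have $d\mathbb P_k/d\mathbb P_0\le(1-\alpha)^{-n}\le M/\eta$. Consequently,
$$\begin{aligned}\frac1\eta\,\mathbb E_0\|\tilde s-1\|^2+\frac1M\sum_{k=1}^M\mathbb E_k\|\tilde s-s_k\|^2&\ge\frac1M\sum_{k=1}^M\mathbb E_k\Big[\mathbf 1_{F_k}\big(\|\tilde s-1\|^2+\|\tilde s-s_k\|^2\big)\Big]\\&\ge(1-2\eta)\frac D2\ \ge\ \frac{7D}{16}.\end{aligned}$$
If $T$ denotes the supremum in the theorem, the left-hand side is at most $T/\eta+T+D/8$. Thus
$$T\ge\frac{5\eta D}{32}\ge\frac{5\eta^2K}{128\,n}\ge\frac K{10^4A^2n}.\qquad∎$$

## 4. Discussion

For a bounded positive density, the realized losses of arbitrary estimators can be compared on the sample that produced them. It suffices that the oracle loss exceed, by logarithmic factors, the geometric mean of $1/n$ and the risk of a pilot. Under this condition, the parameter $p$ of Lpo can be chosen from the data as well as in hindsight, to first order.

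Some questions remain. The exponent $1/4$ in (12) is not claimed to be optimal. The densities in Theorem 3.3 have infimum $1/K$, so we do not know whether the remainder in (13) can be improved when $\rho$ is fixed. The constants have not been tuned for practical use. The pilot of Theorem 3.2 was chosen for its generality and is expensive to compute, although Theorem 3.1 accepts any other. Finally, we have only considered the estimation point of view, and not the identification of a true model.

## Appendix A: Proofs of Sections 2 and 3

### A.1. Exponential weights

The next two lemmas are versions of results of Juditsky et al. (2008). We include their short proofs.

**Lemma A.1.** *Let $\pi$ be a finitely supported probability measure on $\mathcal F$, with mean $\bar f$. Then*
$$-\frac1\beta\,\mathbb E\log\int e^{-\beta\gamma(f;X_1)}\pi(df)\ge\ell(\bar f)-\|s\|^2.$$

*Proof.* Set $V=\int\|f-\bar f\|^2\pi(df)$ and
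$$D_f(x)=\gamma(f;x)-\gamma(\bar f;x)=\langle f-\bar f,f+\bar f\rangle-2(f-\bar f)(x).$$
Then $|D_f|\le3B^2$, and $\int D_f(x)\,\pi(df)=V$ for every $x$. By (Bd),
$$\mathbb ED_f(X_1)^2\le(8B^2+8B)\|f-\bar f\|^2\le16B^2\|f-\bar f\|^2.$$
Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\mathbb E\int e^{-\beta D_f(X_1)}\pi(df)\le1-\beta V+16B^2\beta^2V=1.$$
Jensen's inequality for the logarithm concludes. ∎

**Lemma A.2.** *Let $(f_k)$ be a finite family of fixed functions in $L^2$, with positive weights $v_k$ such that $\sum_kv_k\le1$. From $n_0\ge1$ observations one can compute a density $q\in\mathcal F$ such that*
$$\mathbb E\ell(q)\le\min_k\Big\{\ell(f_k)+\frac{16B^2\log(1/v_k)}{n_0}\Big\}.$$

*Proof.* Let $\mu_1$ give each $[f_k]$ a mass proportional to $v_k$. Define
$$\mu_{i+1}(df)=e^{-\beta\gamma(f;X_i)}\mu_i(df)/W_i,$$
where $W_i$ is the normalizing constant. Since $\mu_{n_0+1}$ gives $[f_k]$ a mass at most $1$,
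$$-\frac1\beta\sum_{i=1}^{n_0}\log W_i\le\sum_{i=1}^{n_0}\gamma([f_k];X_i)+\frac1\beta\log\frac1{v_k}.$$
Take expectations, applying Lemma A.1 to $\mu_i$ conditionally on $X_1,\dots,X_{i-1}$. By convexity of $\ell$, the average of the means of $\mu_1,\dots,\mu_{n_0}$ satisfies the stated bound. Let $q$ be its projection onto the set of densities bounded by $B$. ∎

### A.2. Proof of Proposition 2.1

We work on $\{H\ge w\}$. Choose $j$ achieving $Z_w$, and set $z=\langle g_{w,j},s-u_w\rangle\in[-B,B]$. Choose $k\in\{-n,\dots,n\}$ such that $|Bk/n-z|\le B/n$. The function $f^*=[u_w+(Bk/n)g_{w,j}]$ is $\mathcal G_w$-measurable, and
$$\ell(f^*)\le\ell(u_w)-Z_w^2+B^2/n^2.\tag{17}$$

Let $W_r=\int e^{-\beta\gamma(f;X_{i_r})}\tilde\pi_r(df)$. The mass of $f^*$ under $\tilde\pi_w$ is at least $1/(3n^2J)$. Following this mass through (2), we get
$$1\ge\pi_0(\{f^*\})\ge\frac{(1-1/n)^{w-1}}{3n^2J}\prod_{r=1}^w\frac{e^{-\beta\gamma(f^*;X_{i_r})}}{W_r}.$$
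Since $(1-1/n)^{w-1}\ge1/e$,
$$-\frac1\beta\sum_{r=1}^w\log W_r\le\sum_{r=1}^w\gamma(f^*;X_{i_r})+\frac1\beta\log(3en^2J).\tag{18}$$

For $1\le r\le w$, we have $\mathcal G_w\subset\mathcal G_r$, and $\tilde\pi_r$ is $\mathcal G_r$-measurable. The observation $X_{i_r}$ is independent of $\mathcal G_r$ and has density $s$. Let $\tilde u_r$ be the mean of $\tilde\pi_r$. Applying Lemma A.1 conditionally on $\mathcal G_r$, and then conditioning on $\mathcal G_w$, turns (18) into
$$\sum_{r=1}^w\mathbb E[\ell(\tilde u_r)\mid\mathcal G_w]\le w\,\ell(f^*)+\frac1\beta\log(3en^2J).$$
Finally, $\|\tilde u_r-u_r\|\le B/n$, so that $\ell(u_r)\le\ell(\tilde u_r)+2B^2/n$. Together with (17) and $w\le n$, this proves (3). ∎

### A.3. Proof of Proposition 2.2

Set $\tau=w\kappa\log n/n=\delta/200\le1/1600$. In particular, $w\le n/1600$ and $n\ge1600$.

**Likelihood ratio.** Write a value of $\omega_r$ as $(h;I;y;x)$. Given $H=h+r$ and $(i_{r+1},\dots,i_H)=I$, the set $\{i_1,\dots,i_r\}$ is uniform among the subsets of size $r$ of the complement $I^c$. Given this set, $X^{(r)}$ has independent coordinates, with density $q$ on the set and $s$ elsewhere. It is also independent of $Y_{r+1},\dots,Y_H$.

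Therefore $\mathbb E[F(\omega_r)\mathbf 1_{H\ge w}]=\mathbb E[F(\omega_0)L(\omega_0)]$, where
$$L=\mathbf 1_{h+r\ge w}\,\frac{\mathbb P(H=h+r)}{\mathbb P(H=h)}\,Q,\qquad Q=\binom{n-h}r^{-1}\sum_{S\subset I^c,\ |S|=r}\ \prod_{i\in S}\frac{q(x_i)}{s(x_i)}.$$

For $i\in I^c$, set $z_i=q(x_i)/s(x_i)-1$, and let $e_k(z)$ be the $k$th elementary symmetric polynomial of these variables. Expanding the products and using $n-h\ge n/2$,
$$Q=1+\sum_{k=1}^rc_k\,e_k(z),\qquad c_k=\prod_{l=0}^{k-1}\frac{r-l}{n-h-l}\le\Big(\frac{2r}n\Big)^k.\tag{19}$$

Under the law of $\omega_0$, and given $(h,I)$, the $z_i$ are independent and centered, with $|z_i|\le\kappa$ and $\sum_i\mathbb Ez_i^2\le\kappa^2$. The terms in (19) are thus orthogonal, and $\mathbb Ee_k(z)^2\le\kappa^{2k}/k!$. Hence
$$\mathbb EQ^2\le\exp\big((2r\kappa/n)^2\big)\le2.\tag{20}$$

**A typical event.** Set $A=10\kappa\log n$, and let $\Omega$ be the event
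$$|h-h_0|\le n/8,\qquad\Big|\sum_iz_i\Big|+\Big(\sum_iz_i^2\Big)^{1/2}\le A.$$
The first condition fails with probability at most $n\theta^{n/8}=n^{-4}$. For the second, apply Theorem B.1 with $x=5\log n\ge5$ to $(z_i)$, $(-z_i)$ and $(z_i^2)$. Outside an event of probability $3n^{-5}$,
$$\Big|\sum_iz_i\Big|\le\kappa x,\qquad\sum_iz_i^2\le\kappa^2(1+x)\le\kappa^2x^2.$$
Thus $\mathbb P(\omega_0\notin\Omega)\le2n^{-4}$.

**The likelihood ratio on $\Omega$.** We bound $e_k(z)$ through the first two power sums, in the spirit of Gopalan and Yehudayoff (2014). For complex $\zeta$,
$$|1+\zeta z_i|^2\le\exp\big(2z_i\operatorname{Re}\zeta+|\zeta|^2z_i^2\big).$$
On $\Omega$, this gives $|\prod_i(1+\zeta z_i)|\le e$ whenever $|\zeta|=1/A$. Cauchy's estimate yields $|e_k(z)|\le eA^k$. By (19),
$$|Q-1|\le e\sum_{k\ge1}(20\tau)^k\le60\tau.$$

On $\Omega$ we also have $w\le h+r\le2h_0$. The indicator in $L$ then equals $1$. The ratio of probabilities lies in $[\theta^r,\theta^{-r}]$, hence within $50\tau$ of $1$. Altogether, $|L-1|\le200\tau=\delta$ on $\Omega$.

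**Conclusion.** We always have $0\le L\le\theta^{-r}Q\le2Q$. By (20) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[|L-1|\mathbf 1_{\Omega^c}\big]\le2\sqrt{4n^{-4}}+2n^{-4}\le5n^{-2}.$$
Splitting $\mathbb E[F\,|L-1|]$ over $\Omega$ and $\Omega^c$ proves (4). ∎

### A.4. Loss of the histograms selected by Lpo

**Lemma A.3.** *In the setting of Corollary 3.2, there exists $c=c(s)>0$ such that $\min_p\ell(\hat s_{\hat m(p)})\ge cn^{-2/3}$ with probability tending to one.*

*Proof.* For an interval $I$, set $\hat s_I=\operatorname{Card}\{i:X_i\in I\}/(n|I|)$. By Chernoff's bound, with probability at least $1-Ne^{-\rho n/(8N)}\to1$, we have $\hat s_I\ge\rho/2$ for every cell of the grid. The same then holds for every possible bin. We work on this event, fix any $p$, and write $f=\hat s_{\hat m(p)}$.

For histograms, (16) is a positive multiple of
$$-\|\hat s_m\|^2+a_p\sum_{I\in m}\hat s_I,\qquad a_p=\frac{2n-p}{n(n-p+1)}\ge\frac1n.$$
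Merge two adjacent bins $I,I'$ of $\hat m(p)$ into one interval $U$. The squared norm decreases by $\int_U(f-\hat s_U)^2$. The sum of the heights decreases by
$$\hat s_I+\hat s_{I'}-\hat s_U\ge\min(\hat s_I,\hat s_{I'})\ge\rho/2.$$
Since $\hat m(p)$ is a minimizer, $\int_U(f-\hat s_U)^2\ge\rho/(2n)$. Subtracting the mean is a contraction of $L^2(U)$, so
$$\|f-s\|_{L^2(U)}\ge\sqrt{\rho/(2n)}-\|s'\|_\infty|U|^{3/2}.$$
Let $b=c_0n^{-1/3}$, with $c_0=c_0(s)$ small enough. Then $\int_U(f-s)^2\ge\rho/(8n)$ whenever $|U|\le2b$.

There is an interval on which $|s'|\ge c_1>0$. It contains a number of order $n^{1/3}$ of disjoint windows of length $3b$. For each window, one of two cases occurs.

1. Some bin covers a part of the window of length $b$. The loss on this part is at least $c_1^2b^3/12$.
2. Otherwise the window meets at least four bins. It then contains two adjacent bins of total length at most $2b$, on which the loss is at least $\rho/(8n)$.

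Each window contributes at least a constant times $1/n$, and summing over the windows concludes the proof. ∎

## Appendix B: Concentration inequality

**Theorem B.1 (Bernstein's inequality;** see Boucheron et al., 2013, Theorem 2.10**).** *Let $\xi_1,\dots,\xi_k$ be independent, with $|\xi_i|\le b$ and $\sum_i\mathbb E\xi_i^2\le v$. For every $x>0$,*
$$\mathbb P\Big(\sum_i(\xi_i-\mathbb E\xi_i)>\sqrt{2vx}+\frac{bx}3\Big)\le e^{-x}.$$
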